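# Sharpe Ratios of Fully Invested Portfolios in High Dimensions: Minimax Limits in Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $p$ assets over $n$ periods in the factor model of Caner, Medeiros and Vasconcelos, with no intercepts, a fixed number of observed factors, and a factor Sharpe Ratio of at most one per period. The precision matrix of the errors has at most $s$ nonzero entries per row, and their covariance matrix has eigenvalues up to order $r=o(p)$. In this model the unconstrained maximum Sharpe Ratio can be estimated and attained however large $p$ is. We show that this fails once the weights must sum to one. (1) If $rs\le n^{1/2-\delta}$ and $p\ge n^{1+\delta}r^2s$ for some $\delta>0$, the minimax rate for the squared minimum-variance, nondegenerate Markowitz and constrained maximum Sharpe Ratios is $\min\{1,\sqrt p/n+rs\sqrt{\ln p/n}\}$. The upper bound allows strongly mixing data. (2) For i.i.d. Gaussian data with $rs\sqrt{\ln p/n}\to0$, we find the exact limit of the minimax out-of-sample loss of a fully invested portfolio. It is zero if and only if $p/n\to0$.

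## 1 Introduction

An investor who ranks portfolios by the Sharpe Ratio faces two statistical tasks. One is to estimate the ratio that the market offers. The other is to find weights that earn it out of sample.

Caner, Medeiros and Vasconcelos (2023), CMV below, study both tasks in a factor model with a sparse error precision matrix. They state consistency results for three Sharpe Ratios of fully invested portfolios, with $p$ allowed to grow exponentially in a power of $n$. Their out-of-sample result for the unconstrained maximum needs $p\ll n$. They leave open the out-of-sample problem in which the budget constraint binds.

We ask how far these results can be taken by any method when the number of factors is fixed. One correction comes first. CMV assume that the squared maximum Sharpe Ratio is at least of order $p$, which is impossible in their model (Proposition 1). We remove their conditions of this scale and obtain three results.

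First, no estimator of any of the three ratios is uniformly consistent unless $p=o(n^2)$, even if the error covariance matrix is known.

Second, in the range given in the abstract we find the minimax rate. With fixed $K$, the rate stated by CMV is $r^2s^2\sqrt{\ln p/n}$. The factor $r^2s^2$ can be reduced to $rs$ and no further, and a term $\sqrt p/n$ must be added.

Third, for i.i.d. Gaussian data with $rs\sqrt{\ln p/n}\to0$, we find the exact worst-case out-of-sample loss under the budget constraint, together with a portfolio that achieves it. When $p/n\to\infty$, the whole Sharpe Ratio can be lost.

### 1.1 The Role of the Budget Constraint

In this model all expected return is factor premium. Noisy loadings suffice to mimic the factors, because their errors average out across assets.

A fully invested investor also needs the safest way to hold wealth without factor exposure. That portfolio has variance $1/d$, where $d$ is the squared distance from the vector of ones to the span of the loadings, in the metric of the error precision matrix. When market betas are close to one, $d$ can be bounded, while the noise in the estimated betas has squared length of order $p/n$. The distance can then be estimated to within $\sqrt p/n$, but its direction can be learned only if $p/n\to0$.

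When the direction cannot be learned, weak links in the precision matrix can be aligned with it without being detected. Proving this is our main technical step, and it gives the term $rs\sqrt{\ln p/n}$.

### 1.2 Related Literature and Main Differences

Maller and Turkington (2002) derive the constrained maximum Sharpe Ratio. Maller, Roberts and Tourky (2016) study its estimation with fewer assets than observations.

Fan, Weng and Zhou (2019) obtain minimax rates for the unconstrained ratio when the optimal weights are sparse. They also show that it cannot be estimated for $p\ge n^2$ without structure. Hong, Li and Pan (2026) estimate precision quadratic forms when $p/n$ converges and the spectrum is bounded. Pav (2014) and Da, Nagel and Xiu (2024) bound the Sharpe Ratio attainable with estimated means or alphas. Our lower bounds hold with zero alphas and known factor premia, where the unconstrained problem has no dimension limit. Goldberg, Papanicolaou and Shkolnik (2022) study how excess dispersion in estimated betas harms minimum-variance portfolios, and correct it by shrinkage.

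The rate $\sqrt p/n$ for a squared norm is classical; see Collier, Comminges and Tsybakov (2017). Verzelen and Gassiat (2018) combine it with a plug-in precision estimator in regression, and our upper bound follows that pattern. Cai, Liu and Zhou (2016) prove lower bounds of order $s\sqrt{\ln p/n}$ for a whole precision matrix. Such bounds do not imply one for a scalar that pools all the assets. Our argument adapts the determinant identity for non-backtracking walks of Bass (1992) and Watanabe and Fukumizu (2009).

### 1.3 Organization

Section 2 gives the model. Section 3 treats estimation, and Section 4 treats out-of-sample performance. Section 5 concludes. The proofs are in Supplements A–C.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The constants $c,C>0$ depend only on quantities declared fixed. "Wpa1" means with probability approaching one. Stochastic orders in upper bounds are uniform over the class of laws.

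## 2 Factor Model and Sharpe Ratios

We observe excess returns $y_t\in\mathbb R^p$ and factors $f_t\in\mathbb R^K$, where
$$y_t=Bf_t+u_t,\qquad t=1,\dots,n. \tag{1}$$
The errors have mean zero and are independent of the factors. Put
$$m=\mathbb Ef_t,\quad \Sigma_f=\operatorname{cov}(f_t),\quad \Sigma=\operatorname{cov}(u_t),\quad \Omega=\Sigma^{-1},\quad \theta=m'\Sigma_f^{-1}m.$$
Returns have mean $\mu=Bm$, covariance $\Sigma_y=B\Sigma_fB'+\Sigma$ and precision $\Gamma=\Sigma_y^{-1}$. Let $SR(w)=w'\mu/\sqrt{w'\Sigma_yw}$ and
$$A=1_p'\Gamma1_p,\qquad F=1_p'\Gamma\mu,\qquad D=\mu'\Gamma\mu.$$
CMV use these three letters for the same quantities divided by $p$.

The unconstrained maximum Sharpe Ratio is $S_0=\sqrt D$. The three fully invested ratios are given by
$$S_g^2=\frac{F^2}{A},\qquad S_m^2=\frac{\rho^2(AD-F^2)}{A\rho^2-2F\rho+D},\qquad S_c^2=D-\frac{F_-^2}{A}.$$
The first belongs to the global minimum-variance portfolio, and the second to the Markowitz portfolio with fixed target return $\rho>0$. The third is $S_c=\sup\{SR(w):1_p'w=1\}$ (Maller and Turkington, 2002).

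### 2.1 Assumptions and a Preliminary Result

Fix $K\ge1$, $\bar\theta\in(0,1]$ and $M\ge M_0$, where $M_0$ is a universal constant. The numbers $p$, $r\ge1$ and $s\ge1$ depend on $n$, with $p\to\infty$ and $r/p\to0$.

**Assumption 1.**

(i) The eigenvalues of $\Sigma_f$ and $B'B/p$ lie in $[1/M,M]$, and $|B_{jk}|\le M$.

(ii) The eigenvalues of $\Sigma$ lie in $[1/M,Mr]$, and $\Sigma_{jj}\le M$.

(iii) Each row of $\Omega$ has at most $s$ nonzero entries.

(iv) $\theta\le\bar\theta$.

**Assumption 2.** The process $(f_t,u_t)$ is strictly stationary, with strong mixing coefficients $\alpha(\ell)\le\exp(-\ell^{a_0}/M)$. Each variable $X$ among $f_{kt}$, $u_{jt}$ and $(\Omega u_t)_j/\Omega_{jj}$ satisfies $\mathbb P(|X|>x)\le\exp\{1-(x/b_0)^{a_1}\}$ for all $x>0$.

Here $a_0>0$, $a_1\in(0,2]$ and $b_0$ are fixed, with $b_0$ large enough to admit all i.i.d. Gaussian laws that satisfy Assumption 1. These are the dependence and tail conditions of CMV, the latter in the form used in their Lemma A.2.

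Let $\mathcal P$ be the class of laws satisfying both assumptions, and let $\mathcal G$ be its i.i.d. Gaussian subclass. In statements about $S_m$, both classes are restricted to *nondegenerate* laws, meaning that $A\rho^2-2F\rho+D\ge A\rho^2/M$.

Let $\hat m$ and $\hat\Sigma_f$ be the sample moments of the factors. Let $\hat B$ be the least-squares estimator in (1).

**Proposition 1.** *(i) In model (1), $D\le\theta$ for any number of factors.*

*(ii) Over $\mathcal P$, we have $\theta-D\le Cr/p$ and $F^2\le Cr$. With no upper bound on $p$,*
$$\hat m'\hat\Sigma_f^{-1}\hat m-S_0^2=O_p(n^{-1/2}+r/p),\qquad SR\big(\hat B(\hat B'\hat B)^{-1}\hat\Sigma_f^{-1}\hat m\big)-S_0=o_p(1).$$

**Remarks:**

1. The proposition collects elementary properties of factor-mimicking portfolios. Under CMV's Assumptions 3(iii) and 4, it gives $D\le CK=o(p)$. Their Assumption 8(ii) requires $D\ge cp$, so the hypotheses of their Theorems 3–8 cannot all hold in (1). Their Theorems 1 and 2 do not use that assumption. Their simulations add intercepts, which are absent from their theory.
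2. Assumption 8(ii) of CMV also requires $A\ge cp$. Keeping that part would force $S_g^2$ and $S_0^2-S_c^2$ to be $O(r/p)$, so the budget constraint would have no effect in the limit. We impose neither part.

## 3 Estimation of Sharpe Ratios with Weights Summing to One

Define
$$\eta=rs\sqrt{\frac{\ln p}{n}},\qquad \psi=\frac{\sqrt p}{n}+\eta .$$

### 3.1 An Estimator

We use Theorem 1 of CMV. Under our assumptions, if $\ln p=O(\ln n)$ and $s\sqrt{\ln p/n}\to0$, their residual-based nodewise estimator $\hat\Omega$ has error $O_p(s\sqrt{\ln p/n})$ in the maximum absolute row sum norm.

As in Yuan (2010), let $W$ be a symmetric matrix closest to $\hat\Omega$ in that norm. The error at most doubles, and for a symmetric matrix this norm dominates the spectral norm. Hence
$$\|\Sigma^{1/2}W\Sigma^{1/2}-I\|=O_p(\eta). \tag{2}$$

The estimator has four steps.

1. Form five consecutive blocks of $\lfloor n/5\rfloor$ dates. Compute $W$ from the first block. Compute least-squares loadings $\hat B_1$ and $\hat B_2$ from the third and fifth.
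2. Set $\hat H=(\hat B_1'W\hat B_2+\hat B_2'W\hat B_1)/2$ and $\hat g=\hat H^{-1}(\hat B_1+\hat B_2)'W1_p/2$.
3. Set $\hat d=(1_p-\hat B_1\hat g)'W(1_p-\hat B_2\hat g)$ and $\hat\Psi=(\hat\Sigma_f+\hat H^{-1})^{-1}$.
4. Insert $\hat A=\hat d+\hat g'\hat\Psi\hat g$, $\hat F=\hat g'\hat\Psi\hat m$ and $\hat D=\hat m'\hat\Psi\hat m$ in the three formulas.

Here and below, a procedure returns an arbitrary admissible value when one of its inverses does not exist.

**Theorem 1.** *Let $S\in\{S_g,S_m,S_c\}$ and suppose that $\psi\to0$. Uniformly over $\mathcal P$,*
$$\hat S^2-S^2=O_p\Big(\psi+\sqrt{(\ln p)^{1/a_0}/n}\Big).$$

### 3.2 Lower Bounds

Call $\Delta_n$ a *lower rate* if there is a $c>0$ such that, for each $S\in\{S_g,S_m,S_c\}$,
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathcal G}\ \mathbb P\big(|\hat T-S^2|\ge c\Delta_n\big)\ge\frac14 .$$
The infimum is over all estimators.

**Theorem 2.** *(i) If $p/n\to\infty$, then $\min(1,\sqrt p/n)$ is a lower rate. This holds even if $\Sigma=I$ is known.*

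*(ii) Suppose that, for a fixed $\delta>0$,*
$$rs\le n^{1/2-\delta}\quad\text{and}\quad p\ge n^{1+\delta}r^2s. \tag{3}$$
*Then $\min(1,\psi)$ is a lower rate.*

Under (3), the last term in Theorem 1 is $o(\sqrt p/n)$. Since $S^2\le1$ always holds, the bounds match.

**Corollary 1.** *Under (3), the minimax rate for each of $S_g^2$, $S_m^2$ and $S_c^2$ is $\min(1,\psi)$, over both $\mathcal G$ and $\mathcal P$.*

**Remarks:**

1. Either term can dominate. For $r=n^{0.1}$, $s=n^{0.3}$ and $p=n^{1.6}$, the rate is $n^{-0.1}\sqrt{\ln n}$, while $\sqrt p/n=n^{-0.2}$. The expression $r^2s^2\sqrt{\ln p/n}$ diverges in this example.
2. In our least favorable markets, $A$, $|F|$, $D$ and $AD-F^2$ are bounded away from zero and infinity. These are CMV's nondegeneracy conditions without the division by $p$. The lower bounds therefore also apply to their relative error.
3. The sign of $F$ is known in these markets. The difficulty does not come from choosing between the two branches of $S_c$.

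## 4 Out-of-Sample Constrained Maximum Sharpe Ratio

Define $h(\infty)=1$ and
$$h(v)=\sup_{x>0}\frac{vx}{(1+x)(x^2+x+v)},\qquad 0\le v<\infty .$$

In this section $W$ and $\hat B$ use the full sample. We redefine
$$\hat H=\hat B'W\hat B,\quad \hat g=\hat H^{-1}\hat B'W1_p,\quad \hat z=1_p-\hat B\hat g,\quad \hat q=\hat z'W\hat z,$$
and put
$$\hat J=p\Big(\sum_tf_tf_t'\Big)^{-1},\qquad \hat\gamma=\Big(1-\frac{\hat g'\hat J\hat g}{\hat q}\Big)_+,\qquad \hat\nu=\frac{(\hat g'\hat\Sigma_f^{-1}\hat m)_-}{\hat g'\hat\Sigma_f^{-1}\hat g+\hat\gamma^2\hat q}.$$
Consider the position
$$\tilde w=W\hat B\hat H^{-1}\big\{\hat\Sigma_f^{-1}(\hat m+\hat\nu\hat g)-\hat\nu\hat\gamma\hat J\hat g\big\}+\hat\nu\hat\gamma W\hat z .$$
Its last term is the estimated zero-beta portfolio, shrunk by a James–Stein factor. The term containing $\hat J$ hedges the factor exposure that estimation error leaves in that portfolio.

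Since $1_p'W\hat z=\hat q$, we have $1_p'\tilde w=(\hat g'\hat\Sigma_f^{-1}\hat m)_+\ge0$. For any sequence $L_n\to\infty$, set
$$\hat w=\frac{L_n\tilde w+1_p/p}{L_n1_p'\tilde w+1}. \tag{4}$$

**Theorem 3.** *Let $p/n\to\kappa\in[0,\infty]$. If $\kappa<\infty$, suppose also that $\eta\to0$. Then*
$$\lim_{n\to\infty}\ \inf_{w}\ \sup_{\mathcal G}\ \mathbb E\big[S_c^2-SR(w)_+^2\big]=\bar\theta\,h\Big(\frac{\kappa}{1+\bar\theta}\Big),$$
*where the infimum is over all data-dependent weights with $1_p'w=1$. Portfolio (4) attains the limit. The lower bound holds even if $\Sigma$, $m$ and $\Sigma_f$ are known.*

**Remarks:**

1. Section 4.4 of CMV leaves open the consistency of estimated weights when $F\le0$. Under the conditions of the theorem, uniformly consistent weights exist exactly when $p/n\to0$.
2. For $v>0$, the maximizer in $h$ solves $2x^2(1+x)=v$. Thus $h(4)=1/3$ and $h(24)=8/15$. With about four assets per observation and small $\bar\theta$, the worst-case loss is a third of $\bar\theta$.
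3. When $p/n\to\infty$, the worst-case loss is all of $\bar\theta$. By Proposition 1, an unconstrained investor in the same markets loses nothing in the limit.

## 5 Conclusion

In the model of CMV, the budget constraint creates the dimension limits. Under our conditions, the constrained maximum can be estimated up to $p=o(n^2)$ and attained up to $p=o(n)$. These are worst-case statements, driven by markets whose betas are nearly constant. We have not determined the exact estimation rate outside (3), the dependence on a growing $K$, or the constant in Theorem 3 for dependent data.

## References

Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics* 3.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9.

Cai, T., W. Liu and H. Zhou (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics* 44.

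Caner, M., M. Medeiros and G. Vasconcelos (2023). Sharpe Ratio analysis in high dimensions: residual-based nodewise regression in factor models. *Journal of Econometrics* 235. Numbering follows arXiv:2002.01800.

Collier, O., L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Da, R., S. Nagel and D. Xiu (2024). The statistical limit of arbitrage. NBER working paper.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10.

Fan, J., H. Weng and Y. Zhou (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Goldberg, L., A. Papanicolaou and A. Shkolnik (2022). The dispersion bias. *SIAM Journal on Financial Mathematics* 13.

Hong, S., W. Li and G. Pan (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

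Maller, R., S. Roberts and R. Tourky (2016). The large-sample distribution of the maximum Sharpe ratio with and without short sales. *Journal of Econometrics* 194.

Maller, R. and D. Turkington (2002). New light on the portfolio allocation problem. *Mathematical Methods of Operations Research* 56.

Pav, S. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Watanabe, Y. and K. Fukumizu (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Advances in Neural Information Processing Systems* 22.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research* 11.

## Supplement A: Proposition 1 and Theorem 1

We use the covariance inequality of Dehling and Philipp (1982). If the random vector $X$ depends on dates up to $t$, and $Y$ on dates from $t+\ell$ on, then
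$$|\mathbb EX'Y-(\mathbb EX)'\mathbb EY|\le C\alpha(\ell)^{1/2}\big(\mathbb E\|X\|^4\,\mathbb E\|Y\|^4\big)^{1/4}, \tag{A.1}$$
where $C$ does not depend on the dimension.

**Lemma A.1.** *Let $H=B'\Omega B$, $g=H^{-1}B'\Omega1_p$, $z=1_p-Bg$, $d=z'\Omega z$ and $\Psi=(\Sigma_f+H^{-1})^{-1}$. Then*
$$A=d+g'\Psi g,\qquad F=g'\Psi m,\qquad D=m'\Psi m.$$
*Under Assumption 1, $\|H^{-1}\|\le Cr/p$, $A\ge c$ and $\|g\|^2\le C\min(A,r)$.*

**Proof.** Since $B'\Omega z=0$, we have $\Sigma_y\Omega z=z$, so $\Gamma z=\Omega z$. Also $\Sigma_y\Omega BH^{-1}=B\Psi^{-1}$, so $B'\Gamma B=\Psi$. The identities follow.

The bounds follow from $H\succeq B'B/(Mr)$, $A\ge p/\|\Sigma_y\|$, $\Psi\succeq cI$ and $g'Hg\le1_p'\Omega1_p\le Mp$. **Q.E.D.**

**Proof of Proposition 1.** For every $w$, Cauchy–Schwarz gives $(w'Bm)^2\le\theta\,w'B\Sigma_fB'w\le\theta\,w'\Sigma_yw$. This proves (i). The deterministic bounds in (ii) follow from Lemma A.1.

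By (A.1), the sample moments of the factors are $\sqrt n$-consistent, and each entry of $n^{-1}\sum_tu_tf_t'$ has variance $O(1/n)$. This gives the first stochastic bound, and also $\|\hat B-B\|=O_p(\sqrt{p/n})$.

The displayed portfolio $w$ therefore satisfies
$$\|w\|=O_p(p^{-1/2}),\qquad B'w=\Sigma_f^{-1}m+o_p(1),\qquad w'\Sigma w=O_p(r/p).$$
Its mean and variance both equal $\theta+o_p(1)$. This proves the claim along subsequences where $\theta$ has a positive limit. If $\theta\to0$, use $|SR(w)|\le S_0\le\sqrt\theta$. **Q.E.D.**

Put $E_i=\hat B_i-B$ and $\varpi=(\ln p)^{1/a_0}$.

**Lemma A.2.** *Suppose that $\psi\to0$. Let $v$ be a function of $W$ and the parameters with $v'Wv\le1$. Then*
$$\|E_i'Wv\|=O_p(\sqrt{\varpi/n}),\qquad \|E_1'WE_2\|=O_p(\sqrt p/n).$$

**Proof.** Let $x_t=\Omega^{1/2}u_t$ and $R_\ell=\mathbb Ex_{t+\ell}x_t'$. Then $\|R_\ell\|\le1$. For $\ell\ge1$, (A.1) gives
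$$\|R_\ell\|_F^2=\mathbb E\,x_{t+\ell}'R_\ell x_t\le Cp\,\alpha(\ell)^{1/2}.$$
Summing over all integers $\ell$, we obtain $\sum\|R_\ell\|_F\le C\sqrt p$ and $\sum\|R_\ell\|\le C\varpi$.

Condition on the factors. Wpa1, each column of $E_i$ has the form $\varepsilon_i=\sum_ta_tu_t$ with $\sum a_t^2\le C/n$. The covariance matrix of $\Omega^{1/2}\varepsilon_i$ is $\sum_\ell(\sum_ta_{t+\ell}a_t)R_\ell$. Its spectral norm is at most $C\varpi/n$, and its Frobenius norm is at most $C\sqrt p/n$.

Let $\chi$ be the indicator of $\Omega/2\preceq W\preceq2\Omega$, an event that holds wpa1 by (2). If the three blocks were independent, we would have
$$\mathbb E\chi(\varepsilon_i'Wv)^2\le C\varpi/n,\qquad \mathbb E\chi(\varepsilon_1'W\varepsilon_2)^2\le Cp/n^2 .$$

Each expectation expands into at most $p^4$ terms. A term is a bounded function of the first block, times monomials of degree at most two in $\varepsilon_1$ and in $\varepsilon_2$. These monomials have bounded moments of every fixed order, since $\sum|a_t|\le C$. By two applications of (A.1), dependence changes each expectation by at most $Cp^4\alpha(\lfloor n/5\rfloor)^{1/2}$. This is negligible, because $p\le n^2$ eventually. Markov's inequality completes the proof. **Q.E.D.**

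**Proof of Theorem 1.** A subscript $W$ marks a population quantity computed with $W$ in place of $\Omega$. If $(1-t)\Omega\preceq W\preceq(1+t)\Omega$ with $t<1$, then $(1-t)\Gamma\preceq\Gamma_W\preceq(1+t)\Gamma$. So (2) gives
$$|A_W/A-1|+|F_W-F|/\sqrt A+|D_W-D|=O_p(\eta). \tag{A.2}$$

Now let $H,g,z,d,\Psi$ be those of Lemma A.1 for $W$. Put $\psi_0=\sqrt p/n+\sqrt{\varpi/n}$. We apply Lemma A.2 to $z/\sqrt d$, when $d>0$, and to the columns of $BH^{-1/2}$. It gives
$$H^{-1/2}\hat HH^{-1/2}=I+O_p(\psi_0),\qquad (z-E_1g)'W(z-E_2g)=d+O_p(A\psi_0).$$

Next,
$$2\hat H(\hat g-g)=\hat B_1'W(z-E_2g)+\hat B_2'W(z-E_1g).$$
Since $B'Wz=0$, the same lemma gives $\|H^{1/2}(\hat g-g)\|=O_p(\sqrt A\,\psi_0)$. Completing the square,
$$\hat d=(z-E_1g)'W(z-E_2g)-(\hat g-g)'\hat H(\hat g-g)=d+O_p(A\psi_0).$$

Also $\hat\Psi=\Psi+O_p(\psi_0)$. Hence (A.2) holds with $(\hat A,\hat F,\hat D)$ in place of $(A_W,F_W,D_W)$, at rate $\eta+\psi_0$.

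The triple $(D,F/\sqrt A,1/\sqrt A)$ is bounded. Each squared ratio is a Lipschitz function of it on a neighborhood of its range, where for $S_m$ we use nondegeneracy. The result follows. **Q.E.D.**

## Supplement B: Theorem 2

### Part 1. Reduction

Let $\mathbf e_1$ be the first coordinate vector. Fix a matrix $B_0$ with first column $1_p$, entries bounded by $\sqrt2$, and $B_0'B_0=pI$. Discrete cosine vectors provide one. We use the i.i.d. Gaussian submodel
$$\Sigma_f=I,\qquad m=-\sqrt{\bar\theta}\,\mathbf e_1,\qquad B=B_0+\beta\mathbf e_1'. \tag{B.1}$$
Put $x=\beta'\Omega\beta$. With $\xi_0,\dots,\xi_n$ i.i.d. $N(0,\Sigma)$, define
$$Z=\sqrt{3n}\,\beta+\xi_0,\qquad \Xi=(\xi_1,\dots,\xi_n).$$

**Lemma B.1.** *Let $r/p=o(\Delta_n)$. Suppose that two priors on $(\beta,\Omega)$ have the following properties.*

*(a) Under both, Assumption 1(ii)–(iii) holds, $\|\beta\|_\infty=o_p(1)$, and $x\le C$ wpa1.*

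*(b) For some numbers $x_n$, we have $x\le x_n$ wpa1 under one prior and $x\ge x_n+\Delta_n$ wpa1 under the other.*

*(c) The two laws of $(Z,\Xi)$ are within $1/4+o(1)$ in total variation.*

*Then $\Delta_n$ is a lower rate.*

**Proof.** Draw a diagonal matrix $O$ of independent uniform signs, and replace $(\beta,\Omega)$ by $(O\beta,O\Omega O)$. This preserves $x$ and (a)–(c). Since $\|\Omega\beta\|^2\le Mx$, it also ensures that $B_0'\Omega\beta=O_p(1)$. Hence $B'\Omega\beta=O_p(1)$.

The law belongs to $\mathcal G$ wpa1, because $\|\beta\|^2\le Mrx=o(p)$. Since $1_p=B\mathbf e_1-\beta$, the quantities in Lemma A.1 satisfy $g=\mathbf e_1$, $d=x$ and $\Psi=I$, up to errors $O_p(r/p)$. Up to errors of the same order,
$$S_g^2=\frac{\bar\theta}{1+x},\qquad S_c^2=\frac{\bar\theta x}{1+x},\qquad S_m^2=\frac{\bar\theta\rho^2x}{\rho^2x+(\rho+\sqrt{\bar\theta})^2}. \tag{B.2}$$
Nondegeneracy holds wpa1, since $F<0$. Each function in (B.2) has derivative bounded away from zero on $[0,C]$. So the priors separate each target by $c\Delta_n$ wpa1.

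The data can be simulated from $(Z,\Xi)$. Draw the factors and put $a=(f_{11},\dots,f_{1n})'/\sqrt{3n}$. Wpa1 we have $\|a\|\le1$, and then $Za'+\Xi(I-aa')^{1/2}$ has the law of $(\beta f_{1t}+u_t)_{t\le n}$. The two error probabilities of any test between the priors therefore sum to at least $3/4-o(1)$.

An estimator whose error is below half the separation with probability above $3/4$ would give a sum of at most $1/2+o(1)$. This is a contradiction. **Q.E.D.**

**Proof of Theorem 2(i).** We work in the subclass $r=s=1$. Let $\Omega=I$ and $\Delta=\min(1,\sqrt p/n)/10$. Take $\beta\sim N(0,x_iI/p)$, with $x_0=1$ and $x_1=1+\Delta$.

Then $x=x_i+O_p(p^{-1/2})$, and $p^{-1/2}=o(\Delta)$. The law of $\Xi$ is the same under both priors, and independently $Z\sim N(0,(1+3nx_i/p)I)$. The Kullback–Leibler divergence is at most $(p/4)(3n\Delta/p)^2\le9/400$. Pinsker's inequality and Lemma B.1 finish the proof. **Q.E.D.**

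### Part 2. A hidden graph of sectors

For Theorem 2(ii) we may assume that $p\le n^2$ and $\eta\ge\sqrt p/n$, since otherwise part (i) suffices. Then (3) forces $s\to\infty$. Replace $r$ by $1$ if $r<4$, and otherwise by the largest even integer not above $r$. All statements below are for large $n$.

**Sectors.** Divide the assets into $N=\lfloor p/r\rfloor$ sectors of size $r$. Leftover assets have independent standard normal errors and $\beta_j=0$, and we ignore them.

For every even $r\ge4$ there is a cubic graph on $r$ vertices whose Laplacian $\mathsf L$ has spectral gap at least a universal $c_0>0$. This follows from Bollobás (1988) and Cheeger's inequality. For $r=1$, put $\mathsf L=0$.

Let $\Omega_0$ be block diagonal with blocks $\mathsf L+I/r$, and let $\Sigma_0=\Omega_0^{-1}$. Then $I/r\preceq\Omega_0\preceq7I$, and the entries of each block of $\Omega_0$ sum to one. Since $\Omega_0$ is an M-matrix, $\Sigma_0$ is entrywise nonnegative. Each block of $\Sigma_0$ equals $1_r1_r'$ plus a matrix of norm at most $1/c_0$, so its entries are at most $\sigma=1+1/c_0$. We take $M_0=\max(8,2\sigma)$.

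Set
$$k=r(s-4),\quad \tau^2=\frac{\delta\ln n}{10n},\quad \epsilon=\frac\tau\sigma,\quad \nu=\frac{2\epsilon k}{r},\quad \pi=\frac nN.$$
By (3),
$$k\tau\asymp\eta,\qquad k\tau\le n^{-\delta}\sqrt{\ln n},\qquad k\pi\le2n^{-\delta}. \tag{B.3}$$

**The graph.** Put each sector in a set $V$ independently with probability $\pi$. If $|V|>2n$, let $G$ be empty. Otherwise, examine the pairs in $V$ in a fixed order. Call a pair *eligible* if both its sectors currently have degree below $k$. Join each eligible pair with probability $k/n$, using independent coins.

The number of edges satisfies $|G|\ge kn/10$ wpa1. To see this, suppose that $0.9n\le|V|\le2n$ and $|G|<kn/10$. Then fewer than $n/5$ sectors ever reach degree $k$, so at least $n^2/5$ coins are tossed. The first $\lfloor n^2/5\rfloor$ coins give fewer than $kn/10$ successes with probability $o(1)$.

Attach the ends of the edges to individual assets by a fixed rule, with at most $s-4$ ends per asset.

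**The precision matrix.** For a list $\mathcal E$ of such edges, index the $2|\mathcal E|$ ends. Let $U$ have one column per end, equal to the coordinate vector of its asset. Let $T$ be the permutation matrix that swaps the two ends of each edge. Write $U'\Sigma_0U=\Theta+Q$, where $\Theta$ is the diagonal part. Define
$$X_{\mathcal E}=U(\epsilon^{-1}T+\Theta)^{-1}U',\qquad \Omega_{\mathcal E}=\Omega_0-X_{\mathcal E}.$$
The matrix $X_{\mathcal E}$ is additive over edges. An edge whose assets have $\Sigma_0$-variances $a$ and $b$ contributes
$$\frac1{1-\epsilon^2ab}\begin{pmatrix}-\epsilon^2b&\epsilon\\ \epsilon&-\epsilon^2a\end{pmatrix}. \tag{B.4}$$
The diagonal entries are chosen to cancel backtracking walks in Lemma B.3.

Let $P_V$ project on the assets in the sectors of $V$, and let $\iota=P_V1_p$. Bounding row sums gives $\pm X_G\preceq\nu P_V\preceq2k\tau\Omega_0$. Thus $\Omega_G$ satisfies Assumption 1(ii)–(iii).

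**The priors.** Put $\bar\Sigma=(\Omega_0-\nu P_V)^{-1}$, so that $\bar\Sigma\succeq\Omega_G^{-1}$. The *graph prior* takes $\Omega=\Omega_G$ and
$$\beta=\frac{\Lambda\iota+\zeta}{\sqrt{3n}},\qquad \zeta\mid V,G\sim N(0,\bar\Sigma-\Omega_G^{-1}),$$
where $\Lambda$ is a constant. The *empty prior* is the same with $G$ empty. Under both,
$$Z\mid V,G\sim N(\Lambda\iota,\bar\Sigma), \tag{B.5}$$
which does not depend on $G$.

**Lemma B.2.** *For a sufficiently large constant $\Lambda$, these priors satisfy (a) and (b) of Lemma B.1 with $\Delta_n=k\tau$.*

**Proof.** We have
$$3nx=\Lambda^2(|V|-\iota'X_G\iota)+2\Lambda\iota'\Omega_G\zeta+\zeta'\Omega_G\zeta .$$
Since $P_V$ commutes with $\Omega_0$,
$$\bar\Sigma-\Omega_G^{-1}\preceq(\Omega_0-\nu P_V)^{-1}-(\Omega_0+\nu P_V)^{-1}\preceq3\nu\Sigma_0^2P_V .$$
So the conditional covariance of $\Omega_0^{1/2}\zeta$ has norm at most $6k\tau$ and trace at most $6k\tau|V|$. By Chebyshev's inequality, $0\le\zeta'\Omega_G\zeta\le13nk\tau$ wpa1.

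The cross term and $|V|-n$ are $O_p(\sqrt n)$, and $\sqrt n=o(nk\tau)$. By (B.4), $\iota'X_G\iota\ge\epsilon|G|$. This is at least $nk\tau/(10\sigma)$ wpa1 under the graph prior, while $X_G=0$ under the empty prior. Taking $\Lambda^2=200\sigma$ gives (b), and also $x\le C$ wpa1.

Finally, the coordinates of $\zeta$ have bounded variance, so $\|\beta\|_\infty=O_p(\sqrt{\ln p/n})$. **Q.E.D.**

### Part 3. The graph cannot be detected

Under the graph prior, let $(V,G)$ and $(\tilde V,\tilde G)$ be independent draws from the posterior given $Z$. Let $G\sqcup\tilde G$ be their union as a multigraph on sectors.

Let $C_\ell$ count the rooted, directed closed walks of length $\ell$ in this multigraph that have two properties: cyclically consecutive edges are distinct, and edges of both $G$ and $\tilde G$ occur. Put
$$\Phi=\frac n2\sum_{\ell\ge1}\frac{\tau^\ell C_\ell}{\ell}.$$

**Lemma B.3.** *The $\chi^2$ divergence of the law of $(Z,\Xi)$ under the graph prior from its law under the empty prior is at most $\mathbb E\exp(\Phi)-1$.*

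**Proof.** By (B.5), $Z$ has the same law under both priors. It is independent of $\Xi$ given $(V,G)$. Let $\phi_G$ be the $N(0,\Omega_G^{-1})$ density. Then $1+\chi^2=\mathbb E(\int\phi_G\phi_{\tilde G}/\phi_0)^n$. By additivity of $X_{\mathcal E}$,
$$\int\frac{\phi_G\phi_{\tilde G}}{\phi_0}=\left(\frac{\det\Omega_G\,\det\Omega_{\tilde G}}{\det\Omega_0\,\det\Omega_{G\sqcup\tilde G}}\right)^{1/2},$$
where all four matrices are positive definite.

Sylvester's determinant identity gives
$$\frac{\det\Omega_{\mathcal E}}{\det\Omega_0}=\det\{I-(\epsilon^{-1}T+\Theta)^{-1}(\Theta+Q)\}=\frac{\det(I-\epsilon TQ)}{\det(I+\epsilon T\Theta)} .$$
The last denominator is a product over edges, so it cancels in the preceding ratio. The row sums of $\epsilon TQ$ are at most $2k\tau<1$. Hence
$$-\ln\det(I-\epsilon TQ)=\sum_{\ell\ge1}\epsilon^\ell\operatorname{tr}\{(TQ)^\ell\}/\ell .$$

An entry of $Q$ lies in $[0,\sigma]$, and it vanishes unless it joins two distinct ends in one sector. So the trace is a sum over closed walks with cyclically consecutive edges distinct, each with weight in $[0,\sigma^\ell]$. Walks lying wholly in $G$ or wholly in $\tilde G$ cancel in the ratio. Therefore $n\ln\int\phi_G\phi_{\tilde G}/\phi_0\le\Phi$. **Q.E.D.**

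**Lemma B.4.** *Given $(\tilde V,\tilde G)$, the events $\{i\in V\}$ for $i\in\tilde V$ are independent, with a common probability $\pi_1\le C\pi$.*

**Proof.** The matrix $\bar\Sigma$ is block diagonal by sector. By (B.5), the pairs of membership indicators are therefore i.i.d. across sectors. Also, $\tilde G$ is independent of $V$ given $\tilde V$.

Let $\mathcal L$ be the likelihood ratio of one sector's part of $Z$, for membership against non-membership. The posterior membership probability is at most $2\pi\mathcal L$. Thus $\pi_1\le2\pi\mathbb E_0\mathcal L^2$, where $\mathbb E_0$ refers to non-membership.

Whiten by $\Sigma_0$ in its eigenbasis. Membership then shifts the first coordinate by $\Lambda$ and changes the variances to $1+t_j$, where $t_j\ge0$ and $\sum t_j\le2\nu r\sigma=4k\tau$. Hence
$$\mathbb E_0\mathcal L^2=\exp\{\Lambda^2/(1-t_1)\}\prod_j(1-t_j^2)^{-1/2}\le C.$$
**Q.E.D.**

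**Lemma B.5.** $\mathbb E\exp(\Phi)\to1$.

**Proof.** Identify graphs with their adjacency matrices, and give a walk of length $\ell$ the weight $\tau^\ell$. Define
$$R=\sum_{\ell\ge1}\tau^\ell\{(G+\tilde G)^\ell-G^\ell\},\qquad \tilde R=\sum_{\ell\ge1}\tau^\ell\tilde G^\ell,\qquad Y=\sum_{i,j\in V}\tilde R_{ij}.$$
Thus $R_{ij}$ is the total weight of the walks from $i$ to $j$ that use $\tilde G$.

Since $2k\tau\le1/2$, the nonempty walks in $G\sqcup\tilde G$ between two given sectors have total weight at most $4\tau$. The walks that start at a given sector, including the empty one, have total weight at most $2$.

**Step 1.** Take a walk that starts and ends in $V$ and uses $\tilde G$. Its first maximal run of $\tilde G$-edges has both endpoints in $V$, because all edges of $G$ lie in $V$. Summing over the parts before and after this run gives
$$\sum_{i,j\in V}R_{ij}\le4Y. \tag{B.6}$$

**Step 2.** Condition on $(V,\tilde V,\tilde G)$. We may take $|V|\le2n$, since otherwise $\Phi=0$. Generate $G$ sequentially. When an eligible pair $e=\{i,j\}$ is examined, let $\varphi_e$ be the increase in $\Phi$ that adding $e$ would cause. It is determined by the earlier coins.

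Every newly counted walk is a rotation of a walk of the form $e\,\omega_1\,e\,\omega_2\cdots e\,\omega_b$. Here the segments $\omega_1,\dots,\omega_b$ are nonempty, avoid $e$, and have their endpoints in $\{i,j\}$, and $\omega_1$ uses $\tilde G$. The segments determine the walk. If $b=1$, the segment joins $i$ to $j$.

A walk of length $\ell$ has at most $\ell$ rotations, which cancels the factor $1/\ell$ in $\Phi$. The current graph is contained in the final graph $G$, so
$$\varphi_e\le n\tau R_{ij}+\frac{n\tau}2(R_{ii}+R_{jj}+2R_{ij})\sum_{b\ge2}(16\tau^2)^{b-1}.$$

In particular, $\varphi_e\le5n\tau^2=(\delta/2)\ln n$. Summing over eligible pairs, and using (B.6) and $|V|\tau^2\le C\ln n$, we also get $\sum_e\varphi_e\le Cn\tau Y\ln n$. Consequently
$$\frac kn\sum_e\{\exp(\varphi_e)-1\}\le\lambda Y,\qquad \lambda=Ck\tau n^{\delta/2}\ln n .$$

The variable
$$\exp(\Phi)\prod_e\Big[1+\frac kn\{\exp(\varphi_e)-1\}\Big]^{-1}$$
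is the terminal value of a martingale with mean one. Since $Y$ is fixed by the conditioning,
$$\mathbb E[\exp(\Phi)\mid V,\tilde V,\tilde G]\le\exp(\lambda Y).$$

**Step 3.** Now condition only on $(\tilde V,\tilde G)$. The matrix $\tilde R$ is supported on $\tilde V\times\tilde V$ and has at most $2n$ nonzero rows. Its entries are at most $2\tau$, and its row sums are at most $2k\tau$. Changing one membership indicator of $V$ thus changes $Y$ by at most $4k\tau$. By (B.3), $k\tau\lambda\to0$.

Tilt the law of $V$ by $\exp(tY)$, where $0\le t\le\lambda$. By Lemma B.4, each $i\in\tilde V$ then lies in $V$ with probability at most $2\pi_1$, given all the other indicators. The tilted mean of $Y$ is therefore at most
$$2\pi_1\cdot2n\cdot2\tau+(2\pi_1)^2\cdot2n\cdot2k\tau\le Cn\tau\pi .$$
This mean is the derivative in $t$ of $\ln\mathbb E[\exp(tY)\mid\tilde V,\tilde G]$. Integrating and using (B.3),
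$$\ln\mathbb E[\exp(\lambda Y)\mid\tilde V,\tilde G]\le C\lambda n\tau\pi\le Ck\pi\,n^{\delta/2}\ln^2n\le Cn^{-\delta/2}\ln^2n .$$
The bound is deterministic and tends to zero. Since $\Phi\ge0$, the lemma follows. **Q.E.D.**

**Proof of Theorem 2(ii).** By Lemmas B.3 and B.5, the total variation distance in Lemma B.1(c) tends to zero. Lemma B.2 gives (a) and (b) with $\Delta_n=k\tau\asymp\eta$. Finally, $r/p\le1/n=o(\Delta_n)$, and $\psi\le2\eta$ in the case under consideration. **Q.E.D.**

## Supplement C: Theorem 3

Put $v_0=\kappa/(1+\bar\theta)$. The loss always lies in $[0,\bar\theta]$, so bounds in probability give bounds in expectation.

### Part 1. Lower bound

Use (B.1) with $\Omega=I$ and $\beta\sim N(0,xI/p)$, for a fixed $x>0$. This prior is invariant under sign changes. As in Lemma B.1, the law is in $\mathcal G$ wpa1, and $S_c^2\to\bar\theta x/(1+x)$ in probability.

Let $T_n=\sum_tf_{1t}^2$, so that $T_n/n\to1+\bar\theta$. The posterior of $\beta$ is $N(\bar\beta,(T_n+p/x)^{-1}I)$. Given the factors, $\bar\beta$ is centered normal with covariance $\{x/p-(T_n+p/x)^{-1}\}I$. Hence $\|\bar\beta\|^2\to x^2/(x+v_0)$ in probability.

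The posterior variance in any direction is at most $x/p$. So every data-dependent $w$ satisfies
$$(\beta'w)^2/\|w\|^2\le x^2/(x+v_0)+o_p(1).$$

If $1_p'w=1$, the portfolio has mean $-\sqrt{\bar\theta}(1+\beta'w)$ and variance at least $(1+\beta'w)^2+\|w\|^2$. When the mean is positive, $|1+\beta'w|\le|\beta'w|$. Therefore
$$SR(w)_+^2\le\bar\theta\,\frac{x^2}{x^2+x+v_0}+o_p(1).$$
Subtracting this from $\bar\theta x/(1+x)$ and taking the supremum over $x$ gives $\bar\theta h(v_0)$. The argument includes $v_0=\infty$.

### Part 2. Upper bound

For $\kappa=\infty$ there is nothing to prove, so let $\kappa<\infty$.

The position $\tilde w$ is unchanged if $1_p$ is multiplied by a positive number throughout its definition. We use $A_W^{-1/2}1_p$, and take $H,g,z,d$ from Lemma A.1 for this vector and the matrix $W$. Define
$$J=\kappa(\Sigma_f+mm')^{-1},\quad a=g'\Sigma_f^{-1}g,\quad F_0=g'\Sigma_f^{-1}m,\quad b=g'Jg,\quad d_*=\frac{d^2}{d+b},$$
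with $0/0=0$. By Lemma A.1 and (A.2),
$$a+d=1+o_p(1),\qquad S_c^2=\theta-\frac{(F_0)_-^2}{a+d}+o_p(1). \tag{C.1}$$

**Step 1.** Given the factors, $E=\hat B-B$ is independent of the residuals, and hence of $W$. It has the law of $\Sigma^{1/2}\mathcal N(\sum_tf_tf_t')^{-1/2}$, where $\mathcal N$ is a standard Gaussian $p\times K$ matrix. With (2), this gives
$$E'WE=J+o_p(1),\qquad E'Wz=o_p(1),\qquad E'WBH^{-1/2}=o_p(1).$$

Since $H^{-1}=o_p(1)$, it follows that $H^{-1/2}\hat HH^{-1/2}=I+o_p(1)$ and
$$\|W^{1/2}\hat B(\hat g-g)\|=\|\hat H^{-1/2}\hat B'W(z-Eg)\|=o_p(1).$$
Thus $\hat g=g+o_p(1)$ and $\|W^{1/2}(\hat z-z+Eg)\|=o_p(1)$. Using $\hat B'W\hat z=0$, we obtain
$$\hat q=d+b+o_p(1),\qquad B'W\hat z=-E'W\hat z=Jg+o_p(1).$$
Also $B'W\hat B\hat H^{-1}=I+o_p(1)$ and $\hat J=J+o_p(1)$.

**Step 2.** The function $(q,b)\mapsto(q-b)_+^2/q$ is continuous on the closed positive quadrant, so $\hat\gamma^2\hat q=d_*+o_p(1)$. Since $b\le\kappa a$ and $d_*\ge d-b$, we have $(1+\kappa)(a+d_*)\ge a+d$. Hence $\hat\nu=\nu_*+o_p(1)$, where $\nu_*=(F_0)_-/(a+d_*)$.

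Substituting in $\tilde w$ and using (2),
$$B'\tilde w=\Sigma_f^{-1}(m+\nu_*g)+o_p(1),\qquad \tilde w'\Sigma\tilde w=\nu_*^2d_*+o_p(1).$$
The mean and the variance of $\tilde w$ therefore both equal $S_*^2+o_p(1)$, where
$$S_*^2=\theta-\frac{(F_0)_-^2}{a+d_*}.$$

Portfolio (4) is a positive multiple of $\tilde w+1_p/(pL_n)$. The added term has mean and variance $o(1)$. Treating separately the cases where $S_*^2$ is small and where it is not, we get $SR(\hat w)_+^2\ge S_*^2-o_p(1)$. By (C.1), the loss is at most
$$(F_0)_-^2\Big(\frac1{a+d_*}-\frac1{a+d}\Big)+o_p(1). \tag{C.2}$$

**Step 3.** The leading term of (C.2) vanishes if $a=0$ or $\kappa=0$. Otherwise put $\phi=F_0^2/a\le\theta$, $x=d/a$ and $v=b/a$. The leading term is then at most
$$\phi\,\frac{vx}{(1+x)(x^2+x+v)}\le\phi\,h(v).$$

The Sherman–Morrison formula gives $v=\kappa\{1-\phi/(1+\theta)\}\ge v_0$. Since $\phi\le\theta\le(1+\theta)/2$, we also have $\phi v\le\kappa\theta/(1+\theta)\le\bar\theta v_0$. Finally, $h(v)/v$ is nonincreasing by its definition. Therefore
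$$\phi\,h(v)\le\phi v\,\frac{h(v_0)}{v_0}\le\bar\theta\,h(v_0).$$
**Q.E.D.**
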